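# Sharp compression of measures by signed cubature formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far Tchakaloff's bound $N=\dim(\mathbb P_n^d)$ can be lowered when the cubature weights may have both signs and the nodes may move in an open set. As $n\to\infty$, the number of nodes needed for the worst signed measure is asymptotic to $N/(d+1)$ in every dimension $d\ge3$, and to $N/2$ in the plane. In particular, for a fixed number of at least four variables, the maximum Waring rank of real or complex forms is asymptotic to the generic rank. On convex bodies, and on compact sets with nonempty interior and piecewise algebraic boundary, any larger fraction of $N$ is attained in high degree by formulas that are stable uniformly in the degree and in the measure.

2020 AMS subject classification: 65D32, 41A10, 14N07, 32U35.

Keywords: Tchakaloff's theorem, compressed sampling, stable cubature, null rules, Waring rank.

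## 1 Introduction

This paper determines the asymptotic number of samples needed to reproduce the moments of an arbitrary signed measure up to degree $n$, and shows that nearly the same number suffices to do so stably. We write $\mathbb P_n^d$ for the real polynomials of total degree at most $n$ in $d$ variables, and $N=N_n=\binom{n+d}{d}$ for their dimension.

The compression method of Sommariva and Vianello [17], and the sampling inequalities derived for it in [19], rest on the following result of Tchakaloff [18], in the form given by Putinar [16].

**Theorem 1** *For every finite positive measure with compact support in $\mathbb R^d$ there is a cubature formula, exact on $\mathbb P_n^d$, with positive weights and at most $N$ nodes, all in the support.*

Each node of such a formula accounts for one moment. A free node has $d+1$ parameters, so one hopes for about $N/(d+1)$ nodes. This count is the usual benchmark in the numerical construction of cubature formulas; cf., e.g., [20].

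For general measures it is out of reach of positive weights. Di Dio and Kummer [11] found, for even $n$, positive measures whose positive formulas need at least $(1-d2^{-d}-o(1))N$ nodes, wherever these are placed.

With real weights, the problem is a form of Waring's problem for polynomials. By the Alexander–Hirschowitz theorem [1], a generic complex functional needs $\lceil N/(d+1)\rceil$ complex nodes when $n\ge5$. Blekherman and Teitler [7] showed that twice this number suffices for every functional, also over the reals. For $d=2$ and complex nodes, De Paris [10] proved that the worst case is $N/2+O(n)$. For $d\ge3$, to our knowledge, the factor two in [7] has not been improved asymptotically. These algebraic results give no control of the size of the weights.

Put
$$\tau_2=\frac12,\qquad \tau_d=\frac1{d+1}\quad(d\ge3).$$
In Section 2 we prove that $\tau_dN+O(n^{d-1}\log n)$ real nodes, in any prescribed open set, suffice for every functional, and that $\tau_d$ is optimal.

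In Section 3 we retain, up to a constant, the stability that positivity normally provides. On a convex body, a set with nonempty interior and piecewise algebraic boundary, and somewhat more general compact sets, every measure has formulas of high degree with $(\tau_d+\varepsilon)N$ nodes whose absolute weights sum to at most $C$ times its total variation. The constant $C$ depends only on the set and on $\varepsilon$.

## 2 Compressed cubature

Let $U\subset\mathbb R^d$ be open and nonempty. Denote by $m(n;U)$ the least $m$ such that every linear functional $\ell$ on $\mathbb P_n^d$ can be written as
$$\ell(p)=\sum_{j=1}^m w_j\,p(a_j),\qquad a_j\in U,\quad w_j\in\mathbb R. \tag{1}$$

**Theorem 2** *For $d\ge2$ and $n\ge2$,*
$$m(n;U)=\tau_dN+O(n^{d-1}\log n),$$
*with an implied constant depending only on $d$.*

The proof concentrates on the zero functional. A *regular null rule* for a finite-dimensional polynomial space $V$ consists of nodes $a_1,\dots,a_m\in\mathbb R^d$ and nonzero real weights $w_1,\dots,w_m$ such that

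(i) $\sum_j w_jp(a_j)=0$ for all $p\in V$;

(ii) if $p\in V$ and $p(a_j)=0$, $\nabla p(a_j)=0$ for all $j$, then $p=0$.

Since the weights are nonzero, these conditions say that the moment map
$$F(\boldsymbol w,\boldsymbol a)=\sum_j w_j\delta_{a_j}\in V^*$$
vanishes at the rule and has surjective differential there. A regular null rule for $V$ is also one for every subspace of $V$. We write $\|\nu\|$ for the total variation of a measure $\nu$.

**Lemma 1** *Suppose that $\mathbb P_n^d$ has a regular null rule with $m$ nodes. Then every functional $\ell$ on $\mathbb P_n^d$ is represented by a signed measure $\nu_\ell$ with at most $m$ atoms in $U$. One can arrange that $\ell\mapsto\int f\,d\nu_\ell$ is continuous for every continuous $f$, and that $\|\nu_\ell\|\le C\|\ell\|$, where the norm of $\ell$ is any fixed norm and $C$ is independent of $\ell$.*

**Proof.** An affine change of variables moves the nodes into $U$. By the implicit function theorem, $F$ has a continuous right inverse on a ball $\|\ell\|\le r$, with nodes in a compact subset of $U$. For $\ell\ne0$, take the formula of $r\ell/\|\ell\|$ and multiply its weights by $\|\ell\|/r$. Put $\nu_0=0$. $\square$

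The argument of [7] amounts to using the null rule $\nu-\nu$, with $\nu$ generic, in which half of the nodes contribute nothing to (ii). For $d\ge3$ we construct null rules in which almost nothing is wasted.

For a finite set $A\subset\mathbb N^d$, let $\rho(A)$ be the least number of nodes of a regular null rule for $\operatorname{span}\{x^\alpha:\alpha\in A\}$, with $\rho(\emptyset)=0$. The next lemma adapts to null rules a degeneration familiar in interpolation theory; cf. [12, 13].

**Lemma 2** *Let $A=A'\cup A''$, where, for some index $i$ and integer $k$, we have $\alpha_i\le k$ on $A'$ and $\alpha_i>k$ on $A''$. Then $\rho(A)\le\rho(A')+\rho(A'')$.*

**Proof.** Consider two groups of $\rho(A')$ and $\rho(A'')$ variable nodes and weights. Let $F'_\alpha$ and $F''_\alpha$ be their moments of $x^\alpha$, and put $c=k+1/2$.

Let $h>0$. In the first group, multiply the $i$-th coordinates by $h$ and the weights by $h^{-c}$. In the second, multiply them by $h^{-1}$ and $h^c$, respectively. The moments of the union are
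$$h^{\alpha_i-c}F'_\alpha+h^{c-\alpha_i}F''_\alpha .$$
After multiplication by $h^{|\alpha_i-c|}$, they become
$$F'_\alpha+h^{2(c-\alpha_i)}F''_\alpha\quad(\alpha\in A'),\qquad
F''_\alpha+h^{2(\alpha_i-c)}F'_\alpha\quad(\alpha\in A''). \tag{2}$$

All exponents of $h$ in (2) are positive integers. At $h=0$, the map (2) is the product of the moment maps for $A'$ and $A''$. It therefore has a zero with nonzero weights and surjective differential. By the implicit function theorem, it still has such a zero for small $h>0$. The rescalings are invertible, so this gives a regular null rule for $A$. $\square$

In describing sets of exponents, intervals will mean intervals of integers. The value of $\rho$ does not increase when a box $\prod_i[0,t_i)$ is shifted by $\beta\in\mathbb N^d$. Indeed, the space of the unshifted box is translation invariant, so its nodes can be moved into the open positive orthant. It then suffices to replace $w_j$ by $w_ja_j^{-\beta}$.

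**Lemma 3** *For $d\ge2$ and every integer $t\ge1$,*
$$\rho([0,t)^d)\le\tau_dt^d+C_dt^{d-1}. \tag{3}$$

**Proof.** Let $\mathbb Q_t$ be the space of polynomials of degree less than $t$ in each of $d$ variables.

*Dimensions two and three.* Put $s=\lfloor t/2\rfloor+1$, so that $t\le2s-1$. Choose disjoint sets $X,Y\subset\mathbb R$ of $s$ points each, with nodal polynomials $\varphi$ and $\psi$. The divided difference on $X\cup Y$ gives nonzero numbers $u_x,v_y$ with
$$\sum_{x\in X}u_xq(x)=\sum_{y\in Y}v_yq(y),\qquad \deg q\le2s-2 .$$
The corresponding product rules on $X^d$ and $Y^d$ agree on $\mathbb Q_{2s-1}$. Their difference satisfies (i) and has $2s^d$ nodes.

We verify (ii) on the larger space $\mathbb Q_{2s}$. Since $\varphi$ and $\psi$ are coprime,
$$\mathbb P^1_{2s-1}=\varphi\,\mathbb P^1_{s-1}\oplus\psi\,\mathbb P^1_{s-1}.$$
Thus every $p\in\mathbb Q_{2s}$ has an expansion
$$p=\sum_{I\subset\{1,\dots,d\}}q_I\prod_{i\in I}\varphi(x_i)\prod_{i\notin I}\psi(x_i),\qquad q_I\in\mathbb Q_s .$$
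Both grids are unisolvent for $\mathbb Q_s$. If $p=0$ on $X^d$, then $q_\emptyset=0$. If moreover $\partial_ip=0$ on $X^d$, then $q_{\{i\}}=0$, since all other terms contain a factor $\varphi(x_j)$ with $j\ne i$.

In the same way, the conditions on $Y^d$ give $q_I=0$ whenever $\operatorname{card}(I)\ge d-1$. For $d\le3$ no terms remain, so (ii) holds. Finally, $2s^d=2^{1-d}t^d+O(t^{d-1})$, and $2^{1-d}=\tau_d$ for $d=2,3$.

*From $d\ge3$ to $d+1$.* Take a smallest regular null rule for $\mathbb Q_t$, with nodes $a_j$ and weights $w_j$. Put $z_0=0$ and $z_i=he_i$ for $1\le i\le d$. For small $h\ne0$, no nonzero $q\in\mathbb Q_t$ vanishes at all the points $a_j+z_i$. This is because the linear map
$$q\mapsto\left(q(a_j),\ \frac{q(a_j+he_i)-q(a_j)}h\right)_{i,j}$$
tends to an injective one as $h\to0$.

In $\mathbb R^{d+1}$, use the nodes $(a_j+z_i,\,i)$, $0\le i\le d$, with weights $w_j$. Consider the polynomials $p(x,y)$ in $\mathbb Q_t\otimes\mathbb P^1_{d+1}$. Each of the $d+1$ layers of nodes annihilates them, so (i) holds.

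If $p$ and $\nabla p$ vanish at the nodes, then $p(\cdot,i)=0$ for $0\le i\le d$. Hence
$$p(x,y)=q(x)\,y(y-1)\cdots(y-d),\qquad q\in\mathbb Q_t .$$
The conditions on $\partial_yp$ now give $q(a_j+z_i)=0$ for all $i,j$, and so $q=0$. We have proved that
$$\rho\big([0,t)^d\times[0,d+2)\big)\le(d+1)\,\rho([0,t)^d).$$
Stacking $\lceil t/(d+2)\rceil$ such boxes by Lemma 2 gives (3) in dimension $d+1$. $\square$

**Proof of Theorem 2.** Let $\Delta_n=\{\alpha\in\mathbb N^d:|\alpha|\le n\}$. Enclose it in a cube $[0,2^r)^d$ and subdivide dyadically, stopping at cubes contained in $\Delta_n$ or disjoint from it. Each subdivision consists of cuts by coordinate hyperplanes. By Lemma 2, $\rho(\Delta_n)$ is at most the sum of $\rho$ over the resulting cubes contained in $\Delta_n$.

If such a cube has side $t$, its parent is not contained in $\Delta_n$. All its points therefore satisfy $n-2dt<|\alpha|\le n$. Hence there are at most $2d(n+1)^{d-1}t^{1-d}$ such cubes of side $t$. Summing (3) over the $O(\log n)$ possible sides, we obtain
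$$\rho(\Delta_n)\le\tau_dN+O(n^{d-1}\log n). \tag{4}$$
Lemma 1 gives the upper bound.

The lower bounds are known, and hold even for $U=\mathbb R^d$. If $(d+1)m<N$, the functionals (1) form a set of measure zero. This settles $d\ge3$.

For $d=2$, use the linear isomorphism
$$\ell\longmapsto\ell\big(x\mapsto(y_0+y_1x_1+\dots+y_dx_d)^n\big) \tag{5}$$
from functionals to forms of degree $n$ in $y_0,\dots,y_d$. It turns (1) into a linear combination of $m$ powers of linear forms. By [9], the monomial $y_0y_1^by_2^c$, with $b,c\ge1$, needs $(b+1)(c+1)$ such powers, even over $\mathbb C$. Taking $b+c=n-1$ and $|b-c|\le1$ gives $m(n;U)\ge N/2-O(n)$. $\square$

The moment vectors of positive measures on $U$ fill a set with nonempty interior. So for $d\ge3$ the constant $1/(d+1)$ is optimal already for positive measures.

The *Waring rank* of a form of degree $n$ is the least number of $n$-th powers of linear forms of which it is a linear combination.

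**Corollary 1** *Fix $d\ge2$. Over $\mathbb R$ and over $\mathbb C$, the maximum Waring rank of forms of degree $n$ in $d+1$ variables is $\tau_d\binom{n+d}d+O(n^{d-1}\log n)$. For $d\ge3$, its ratio to the generic complex rank tends to one.*

**Proof.** Use (5). A real regular null rule is also a zero of the complexified moment map with surjective differential, so the upper bound holds over $\mathbb C$ too. The parameter count and the monomial give the lower bounds over both fields. The generic rank lies between $N/(d+1)$ and the maximum rank. $\square$

## 3 Stable compressed sampling

The degenerations in Lemma 2 may produce very large weights. We now use (4) for just one fixed degree, and repeat the resulting small formula throughout the domain.

We need some pluripotential theory; cf. [3, 15]. For a compact set $K\subset\mathbb R^d$ with nonempty interior, let $V_K$ be the supremum of the plurisubharmonic functions $u$ on $\mathbb C^d$ with $u\le0$ on $K$ and $u(z)\le\log(1+|z|)+O(1)$. Writing $\|p\|_K$ for the uniform norm, we have
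$$|p(z)|\le\|p\|_K\,e^{nV_K(z)},\qquad p\in\mathbb P_n^d. \tag{6}$$
The *equilibrium measure* $\mu_K=(2\pi)^{-d}(dd^cV_K^*)^d$ is a probability measure on $K$. Here the star denotes upper semicontinuous regularization and $dd^c=2i\partial\bar\partial$. Interiors and boundaries are taken in $\mathbb R^d$.

**Theorem 3** *Let $d\ge2$, and let $K\subset\mathbb R^d$ be compact, with nonempty interior and $\mu_K(\partial K)=0$. For every $\varepsilon>0$ there are $C$ and $n_0$, depending only on $K$ and $\varepsilon$, with the following property. For every $n\ge n_0$ and every finite signed Borel measure $\mu$ on $K$, there are nodes $a_j\in K$ and real weights $w_j$ such that*
$$\int_Kp\,d\mu=\sum_{j=1}^mw_jp(a_j)\quad(p\in\mathbb P_n^d),\qquad
m\le(\tau_d+\varepsilon)N,\qquad\sum_{j=1}^m|w_j|\le C\|\mu\| . \tag{7}$$

The condition $\mu_K(\partial K)=0$ holds for every convex body [8, Thm. 1.1]. It also holds if $\partial K$ lies in the zero set of a nonzero polynomial, since $\mu_K$ does not charge pluripolar sets [3].

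The first step replaces derivatives at a point by a cluster of values.

**Lemma 4** *Let $t\ge1$ be an integer and $\delta>0$. To each real vector $u=(u_\alpha)_{|\alpha|\le t}$ one can assign a signed measure $\kappa_u$, with at most $\rho(\Delta_t)$ atoms in the unit ball, such that $\|\kappa_u\|\le C_{t,\delta}\|u\|_1$ and, for every smooth $f$,*
$$\Big|\int f\,d\kappa_u-\sum_{|\alpha|\le t}u_\alpha\partial^\alpha f(0)\Big|
\le\delta\,\|u\|_1\max_{|\beta|=t+1}\ \max_{|x|\le1}|\partial^\beta f(x)| .$$
*Moreover, $u\mapsto\int f\,d\kappa_u$ is continuous.*

**Proof.** For $0<h<1$, apply Lemma 1 in the unit ball to the functional $p\mapsto\sum u_\alpha h^{-|\alpha|}\partial^\alpha p(0)$ on $\mathbb P_t^d$, and multiply the nodes by $h$. The resulting measure represents $p\mapsto\sum u_\alpha\partial^\alpha p(0)$ on $\mathbb P_t^d$. It is supported in $|x|\le h$ and has total variation $O(h^{-t})\|u\|_1$. The Taylor remainder there has order $h^{t+1}$, so a sufficiently small $h$ works. $\square$

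Next we show that about $N$ derivative data of bounded order control a polynomial in the interior of $K$. Call a function *$t$-flat* at a point if all its derivatives of order $0,\dots,t$ vanish there. The finite-dimensional part of the following lemma is an elementary relative of the theorem on generic multiple points in [2].

**Lemma 5** *Let $h$ be a norm on $\mathbb R^d$, with dual unit ball $\Omega$, and let $t\ge1$, $\eta>0$. There is a periodic set $\Lambda\subset\mathbb R^d$ of density at most*
$$(1+\eta)\,\frac{\operatorname{vol}(\Omega)}{(2\pi)^dN_t}$$
*such that every entire function $f$ which is $t$-flat on $\Lambda$ and satisfies $|f(z)|\le e^{h(\operatorname{Im}z)}$ is zero.*

**Proof.** For large $R$, put $S=\mathbb Z^d\cap(R\Omega+[-1,1]^d)$. Then $\operatorname{card}(S)\sim R^d\operatorname{vol}(\Omega)$, and $S\subset[-L,L]^d$ for an integer $L=O(R)$. Let $T$ be the complex span of $e^{ik\cdot x}$, $k\in S$.

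We claim that if a subspace $W\subset T$ has dimension greater than $dt(2L+1)^{d-1}$, then at some real point $x$ the functionals $\partial^\alpha|_x$, $|\alpha|\le t$, are independent on $W$.

Order $\mathbb N^d$ by the graded lexicographic order $\prec$. Let $E(x)$ consist of those $\alpha$ for which $\partial^\alpha|_x$ is not, on $W$, a linear combination of its predecessors. By analyticity, $\operatorname{card}(E(x))=\dim(W)$. For each $i$, a monic polynomial of degree $2L+1$ in $\partial_i$ annihilates $T$, so $E(x)\subset[0,2L]^d$. By the assumption on the dimension, every $E(x)$ therefore contains an index with all coordinates at least $t$.

Suppose that the claim fails. Let $\gamma$ be the first index such that the functionals $\partial^\beta|_x$, $\beta\preceq\gamma$, are dependent for all $x$. Then $|\gamma|\le t$. On a nonempty open set the predecessors of $\gamma$ are independent, and there
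$$\partial^\gamma g(x)=\sum_{\beta\prec\gamma}c_\beta(x)\,\partial^\beta g(x),\qquad g\in W,$$
with smooth coefficients. If all coordinates of $\alpha$ are at least $t$, applying $\partial^{\alpha-\gamma}$ shows that $\alpha\notin E(x)$ on this open set. This contradiction proves the claim.

Now choose points successively, each time taking for $W$ the functions in $T$ that are $t$-flat at the previous points. By the claim, each point can lower $\dim(W)$ by $N_t$ until this dimension is $O(R^{d-1})$. Afterwards each point can lower it by at least one. We obtain a set $Z$ with
$$\operatorname{card}(Z)\le\operatorname{card}(S)/N_t+O(R^{d-1}),$$
on which no nonzero element of $T$ is $t$-flat. For large $R$, the set $\Lambda=R(Z+2\pi\mathbb Z^d)$ has the required density.

Let $f$ be as in the statement. Its derivatives are bounded on $\mathbb R^d$, and its spectrum lies in $\Omega$ by the Paley–Wiener–Schwartz theorem. Choose a nonzero Schwartz function $\psi$ with spectrum in $[-\frac12,\frac12]^d$, and put $g(x)=f(Rx)\psi(x)$.

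For $\theta\in[-\frac12,\frac12]^d$, the $2\pi$-periodization of $e^{-i\theta\cdot x}g(x)$ has Fourier coefficients $(2\pi)^{-d}\hat g(k+\theta)$. It thus belongs to $T$, and it is $t$-flat on $Z$, so it vanishes. Hence $\hat g=0$ and $f=0$. $\square$

The next lemma supplies the norms $h$. For convex bodies, the link between the slope of the extremal function and the equilibrium density is due to Bedford and Taylor [4] and to Burns, Levenberg, Ma'u and Révész [8]. Huang [14] uses it to transfer sampling results from Paley–Wiener spaces to polynomials on centrally symmetric convex bodies. We need a version without convexity.

**Lemma 6** *Let $H$ be a finite union of closed cubes, $x_0\in\operatorname{int}H$ and $\eta>0$. There are an open ball $B\subset H$ centered at $x_0$, a number $y_0>0$ and a norm $h$ such that*
$$\frac{h(y)}{1+\eta}\le V_H(x+iy)\le h(y),\qquad x\in B,\quad|y|<y_0 . \tag{8}$$
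*If $\Omega$ is the dual unit ball of $h$, then for every Borel set $E\subset B$,*
$$d!\,\operatorname{vol}(\Omega)\operatorname{vol}(E)\le(1+\eta)^d(2\pi)^d\mu_H(E). \tag{9}$$

**Proof.** The function $V=V_H$ is continuous, vanishes on $H$, and satisfies $V(\bar z)=V(z)$. Choose $\lambda>0$ with $(1+\lambda)^4=1+\eta$. Choose $r>0$ with $B(x_0,4r)\subset H$, and $R>\operatorname{diam}(H)$. For $x\in B(x_0,r)$ and real $a$ with $|a|<r$, consider the plurisubharmonic function
$$u(z)=V(z+a)+\frac\lambda2\log\Big|1-R^{-2}\sum_i(z_i-x_i)^2\Big| .$$

On $H\cap B(x,r)$, the first term vanishes and the second is nonpositive. On the rest of $H$, the second term is at most $\frac\lambda2\log(1-r^2/R^2)<0$, while the first tends uniformly to zero with $a$. Thus $u\le0$ on $H$ for all sufficiently small $a$, independently of $x$. The growth of $u$ then gives $u\le(1+\lambda)V$.

At $z=x+iy$ the logarithm is nonnegative. Consequently, on a small ball $B$ centered at $x_0$,
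$$V(x'+iy)\le(1+\lambda)V(x+iy),\qquad x,x'\in B,\quad y\in\mathbb R^d. \tag{10}$$

Take a smooth probability density $\chi$ with compact support in $B$, and put
$$G(y)=\int\chi(x)V(x+iy)\,dx .$$
For real $v$, plurisubharmonicity gives $(v\cdot\nabla_x)^2V+(v\cdot\nabla_y)^2V\ge0$ as distributions. Moving the $x$-derivatives onto $\chi$, we see that $G(y)+C|y|^2$ is convex in the unit ball for some $C$. This function is even and vanishes at zero. Hence $G(y)=g(y)+o(|y|)$ for a seminorm $g$.

Comparison with the extremal function of a cube containing $H$ gives $G(y)\ge c|y|$ near zero, with $c>0$. So $g$ is a norm, and (10) yields (8) with $h=(1+\lambda)^2g$.

To prove (9), put $u_0(z)=h(\operatorname{Im}z)/(1+\eta)$. For a smooth convex function $\phi$,
$$(dd^c\phi(\operatorname{Im}z))^d=d!\,\det D^2\phi(y)\,dx\,dy .$$
The real Monge–Ampère measure of $h$ is $\operatorname{vol}(\Omega)\delta_0$. By approximation, $(dd^cu_0)^d$ is therefore Lebesgue measure on $\mathbb R^d$ multiplied by $(1+\eta)^{-d}d!\operatorname{vol}(\Omega)$.

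On the open set in (8), the functions $\max(u_0+s,V)$ tend uniformly to $V$ as $s\downarrow0$. Each of them equals $u_0+s$ near $B$. Continuity of the Monge–Ampère operator [3] gives $(dd^cV)^d(E)\ge(dd^cu_0)^d(E)$ for compact $E\subset B$. Inner regularity gives (9). $\square$

**Proposition 1** *Let $K\subset\mathbb R^d$ and $D\subset\operatorname{int}K$ be compact, and let $t\ge1$, $\varepsilon>0$. There are a constant $C_0$ and finite sets $\mathcal A_n$, all contained in a fixed compact subset of $\operatorname{int}K$, such that for large $n$*
$$N_t\operatorname{card}(\mathcal A_n)\le(1+\varepsilon)N_n$$
*and*
$$\|p\|_D\le C_0\max_{a\in\mathcal A_n,\ |\alpha|\le t}n^{-|\alpha|}|\partial^\alpha p(a)|+\frac12\|p\|_K,\qquad p\in\mathbb P_n^d. \tag{11}$$

**Proof.** Choose a finite union of closed cubes $H$ with $D\subset\operatorname{int}H$ and $H\subset\operatorname{int}K$. Fix $\eta>0$ with $(1+\eta)^{2d+1}<1+\varepsilon$, and cover $D$ by finitely many balls from Lemma 6.

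Let $Q_j$ be the closed cubes of a fine grid that meet $D$, and let $Q_j'$ be their concentric dilates by $1+\eta$. If the grid is fine enough, each $Q_j'$ lies in one of the balls. Let $h_j$ and $\Omega_j$ belong to that ball, and let $\Lambda_j$ be given by Lemma 5. Put
$$\mathcal A_n=\bigcup_j\big(Q_j'\cap n^{-1}\Lambda_j\big).$$
Applying (9) to the disjoint interiors of the $Q_j$, we find
$$\limsup_{n\to\infty}\frac{N_t\operatorname{card}(\mathcal A_n)}{n^d}
\le\frac{(1+\eta)^{d+1}}{(2\pi)^d}\sum_j\operatorname{vol}(Q_j)\operatorname{vol}(\Omega_j)
\le\frac{(1+\eta)^{2d+1}}{d!}.$$
Since $N_n\sim n^d/d!$, the cardinality bound follows.

For (11) we use a compactness argument in the manner of Beurling [6]. If no constant works for all large $n$, there are degrees $n_k\to\infty$, polynomials $p_k\in\mathbb P_{n_k}^d$ with $\|p_k\|_K=1$, and points $x_k$ in one fixed $Q_j$, such that $|p_k(x_k)|>1/2$ while the maximum in (11) tends to zero.

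Choose periods $b_k$ of $\Lambda_j$ for which $n_kx_k-b_k$ is bounded, and put
$$f_k(z)=p_k\big((z+b_k)/n_k\big).$$
By (6) for $H$ and by (8), on each compact subset of $\mathbb C^d$ we eventually have $|f_k(z)|\le e^{h_j(\operatorname{Im}z)}$. A subsequence converges locally uniformly to an entire function $f$ with the same bound. It is nonzero because $|f_k(n_kx_k-b_k)|>1/2$.

For each $a\in\Lambda_j$, the point $(a+b_k)/n_k$ eventually belongs to $\mathcal A_{n_k}$. So $f$ is $t$-flat on $\Lambda_j$, contrary to Lemma 5. $\square$

The part of $K$ near the boundary will be treated by ordinary Tchakaloff compression, in the following continuous form.

**Lemma 7** *Let $B$ be a closed $\ell^1$ ball centered at the origin of $\mathbb R^M$, and let $T$ be a linear map on $\mathbb R^M$ of rank at most $r$. Then $T$ has a continuous right inverse $T(B)\to B$ whose values have at most $r+1$ nonzero coordinates.*

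**Proof.** Triangulate the polytope $T(B)$ without adding vertices. Lift each vertex to a vertex of $B$, and extend affinely on each simplex. $\square$

**Proof of Theorem 3.** We may assume $\varepsilon<1$. It is enough to obtain $(\tau_d+O(\varepsilon))N$ nodes, with an implied constant depending only on $d$. By (4), fix $t$ such that
$$\rho(\Delta_t)\le(\tau_d+\varepsilon)N_t .$$
Throughout, $n$ is large in terms of $K$ and $\varepsilon$.

*The boundary layer.* Choose an open set $O$, with closure in $\operatorname{int}K$, such that $\mu_K(O)>1-\varepsilon$. Choose $r>0$ so that the closed $r$-neighborhood $D$ of $O$ lies in $\operatorname{int}K$. Put $k=\lfloor\varepsilon n/2\rfloor$, and take Fekete points of $K$ of degree $n-2k$. Their Lagrange polynomials $l_a$ satisfy $\|l_a\|_K\le1$.

By the theorem of Berman, Boucksom and Witt Nyström [5], the normalized counting measures of Fekete points of a nonpluripolar compact set converge weakly to its equilibrium measure. Hence the set $\mathcal F$ of these points lying in $O$ has at least $(1-\varepsilon)N_{n-2k}$ elements. The space
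$$W=\{p\in\mathbb P_n^d:\ p=0\text{ on }\mathcal F\}$$
therefore satisfies
$$\dim(W)+1=N-\operatorname{card}(\mathcal F)+1\le(d+2)\varepsilon N .$$

With $R>\operatorname{diam}(K)$, define
$$\Pi p(x)=\sum_{a\in\mathcal F}p(a)\,l_a(x)\Big(1-\frac{|x-a|^2}{R^2}\Big)^k .$$
For every $p\in\mathbb P_n^d$,
$$p-\Pi p\in W,\qquad
\sup_{K\setminus D}|\Pi p|\le\gamma_n\|p\|_K,\qquad
\gamma_n=N(1-r^2/R^2)^k\to0 . \tag{12}$$

*A representation by derivatives.* Apply Proposition 1 to $D$. By equicontinuity of the unit ball of $\mathbb P_n^d$, there is a finite set $Y\subset K\setminus D$, depending on $n$, with
$$\sup_{K\setminus D}|p|\le\|p\|_Y+\tfrac12\|p\|_K .$$
Together with (11), this gives a constant $C_1$, independent of $n$, such that
$$\|p\|_K\le C_1\max\Big\{\max_{a\in\mathcal A_n,\,|\alpha|\le t}n^{-|\alpha|}|\partial^\alpha p(a)|,\ \|p\|_Y\Big\}.$$

Let $\mathcal B$ be the closed unit ball of the dual of $(\mathbb P_n^d,\|\cdot\|_K)$. By the Hahn–Banach theorem, every $\ell\in\mathcal B$ has a representation
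$$\ell(p)=\sum_{a\in\mathcal A_n}\sum_{|\alpha|\le t}u_{a,\alpha}\,n^{-|\alpha|}\partial^\alpha p(a)+\sum_{y\in Y}\sigma_yp(y),
\qquad\|u\|_1+\|\sigma\|_1\le C_1 . \tag{13}$$
By Lemma 7, $(u,\sigma)$ can be chosen continuously in $\ell$.

Apply Lemma 7 again, now to the restriction of the last sum in (13) to $W$. We get weights $\sigma'$ on $Y$, continuous in $\ell$, which give the same functional on $W$ as $\sigma$. They satisfy $\|\sigma'\|_1\le C_1$, and at most $\dim(W)+1$ of them are nonzero. By (12),
$$\Big|\sum_{y\in Y}(\sigma_y-\sigma'_y)p(y)\Big|
=\Big|\sum_{y\in Y}(\sigma_y-\sigma'_y)\Pi p(y)\Big|
\le2C_1\gamma_n\|p\|_K\le\tfrac14\|p\|_K . \tag{14}$$

*Replacing derivatives by values.* The balls of radius $1/n$ centered at $\mathcal A_n$ lie in a fixed compact subset of $\operatorname{int}K$. On that subset, the interior Bernstein inequality gives
$$|\partial^\beta p|\le C_2n^{t+1}\|p\|_K,\qquad|\beta|=t+1,$$
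with $C_2$ independent of $n$. Use Lemma 4 with $\delta=1/(4C_1C_2)$, write $u_a=(u_{a,\alpha})_\alpha$, and define
$$\Phi(\ell)(p)=\sum_{a\in\mathcal A_n}\int p\Big(a+\frac xn\Big)\,d\kappa_{u_a}(x)+\sum_{y\in Y}\sigma'_yp(y).$$

This is a cubature formula with nodes in $K$. The number of nodes is at most
$$\rho(\Delta_t)\operatorname{card}(\mathcal A_n)+\dim(W)+1
\le\big((1+\varepsilon)(\tau_d+\varepsilon)+(d+2)\varepsilon\big)N .$$
Its absolute weights sum to at most $C_3=C_1(C_{t,\delta}+1)$, which does not depend on $n$. The map $\Phi$ is continuous. By Lemma 4, (13) and (14),
$$\|\Phi(\ell)-\ell\|\le\tfrac12,\qquad\ell\in\mathcal B .$$

*Exactness.* We may assume $\mu\ne0$. Let $\ell_0$ be integration against $\mu/(2\|\mu\|)$, so that $\|\ell_0\|\le1/2$. The continuous map
$$\ell\mapsto\ell_0+\ell-\Phi(\ell)$$
sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, at which $\Phi(\ell)=\ell_0$. Multiplying the weights by $2\|\mu\|$ gives (7), with $C=2C_3$. $\square$

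Let $E_n(f;K)$ be the error of best uniform approximation to $f$ by $\mathbb P_n^d$. Subtracting a best approximation in (7) gives a compressed sampling inequality.

**Corollary 2** *Under the assumptions of Theorem 3, the formula (7), which has at most $(\tau_d+\varepsilon)N$ nodes, satisfies*
$$\Big|\int_Kf\,d\mu-\sum_{j=1}^mw_jf(a_j)\Big|\le(1+C)\,\|\mu\|\,E_n(f;K),\qquad f\in C(K). \tag{15}$$

The fraction $\tau_d$ in (15) cannot be lowered. An inequality of this form, with any constant, forces exactness on $\mathbb P_n^d$. Every functional on $\mathbb P_n^d$ comes from a signed measure on $K$, so the lower bounds of Theorem 2 apply.

For example, take a weighted sampling set of any cardinality in a three-dimensional polyhedron, as in the setting of [17, 19]. Tchakaloff's theorem reduces the corresponding weighted sum to at most $N$ samples. Corollary 2 reduces it, in high degree, to $(1/4+\varepsilon)N$ samples, with the same error bound up to a factor independent of the degree and of the sampling set.

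There is a price for this gain. The new nodes need not belong to the original set, and for $d\ge3$ the examples of [11] show that negative weights cannot in general be avoided. Moreover, the proof uses compactness and a fixed point theorem. It gives neither an efficient algorithm nor an explicit dependence of $C$ on $\varepsilon$, and we leave both questions open.
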